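\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bb}{\mathbf b}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Cy}{\mathcal C}
\newcommand{\db}{\bar\partial}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\title{Exact eigenvalue asymptotics of the CCBM shape Hessian for advection--diffusion in planar annular domains and spherical shells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the recovery of an absorbing obstacle in an advection--diffusion equation by the coupled complex boundary method (CCBM). Cherrat, Afraites and Rabago proved that, for small drift, the shape Hessian at the exact obstacle is compact. We remove the smallness condition and, in two settings, determine the eigenvalues of the Hessian up to a factor $1+o(1)$. For every doubly connected planar $C^{1,1}$ domain, with Lipschitz scalar diffusivity, Lipschitz drift and any nonzero exact data, we prove $\lambda_{2n}\sim\lambda_{2n+1}\sim Kn^{-4}e^{-2\ell n}$. Here $\ell$ is the conformal modulus and $K$ is explicit. In three dimensions we treat a spherical obstacle placed anywhere in a ball, with smooth coefficients and nonvanishing flux on the obstacle. There $\lambda_k$ is asymptotic to $k^{-2}e^{-2\ell\sqrt k}$ times an explicit periodic function of $\sqrt k$.

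\medskip
\textit{Keywords:} advection--diffusion, coupled complex boundary method, geometric inverse problem, shape Hessian, strong asymptotics

\medskip
\textit{MSC:} 49Q10, 35R30, 47B06
\end{abstract}

\section{Introduction}
A substance that diffuses in a moving fluid is described, in the steady state, by an advection--diffusion equation. An absorbing body hidden in the fluid changes the concentration and the flux at the outer wall, and one may try to recover the body from these two measurements.

Let $D\subset\mathbb R^d$ be the flow region and $\omega\Subset D$ the obstacle. Put $\varOmega=D\setminus\overline\omega$, $\varSigma=\partial D$ and $\varGamma=\partial\omega$. Given a Cauchy pair $(f,g)$, one seeks $\varGamma$ such that the system
\begin{equation}\label{eq:over}
Lu:=-\dv(\sigma\nabla u)+\bb\cdot\nabla u=0\ \text{in }\varOmega,\qquad u=0\ \text{on }\varGamma,\qquad u=f,\ \ \sigma\dn u=g\ \text{on }\varSigma
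\end{equation}
has a solution. Cherrat, Afraites and Rabago \cite{CAR} approach this problem by the \textit{coupled complex boundary method} (CCBM) of \cite{CGHZ}. The two data are merged into one complex Robin condition, and the $L^2$ norm of the imaginary part of the state is minimized. Their stability analysis shows that, when $|\bb|$ is small compared with $\sigma$, the shape Hessian at the exact obstacle is compact from $H^{1/2}(\varGamma)$ to $H^{-1/2}(\varGamma)$.

Compactness is known for several related functionals \cite{EH,ADK,AR}. For the Kohn--Vogelius functional and smooth inclusions, the eigenvalues decay faster than any power \cite[Thm.~5]{ADK}. More is known about the restriction of solutions to an interior subdomain. Exponential bounds under weak regularity are given in \cite{KRS}. For symmetric operators with measurable coefficients, the bound $\exp(-ck^{1/(d-1)})$ is proved in \cite{HMP}, which uses an idea of Li and Wang and credits another proof to K.~Jin. For holomorphic functions of one variable the exponential rate is given by a capacity \cite{Wid72}. The closest earlier work is that of Parfenov \cite{Par}, who obtained strong asymptotics for embeddings of planar classes of analytic and harmonic functions. We borrow from that theory the idea, which goes back to Szeg\H{o}, of replacing a weight by its geometric mean with the help of a zero-free holomorphic factor.

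The main result of this paper, Theorem~\ref{thm:main}, gives the Hessian eigenvalues with relative error tending to zero, for variable coefficients and drift of any size. In the plane it covers the whole annular setting of \cite{CAR} at the regularity assumed there. The flux $\dn u$ on the obstacle may change sign and may vanish to high order. In space it covers the region between two nested spheres, provided that the coefficients are smooth and this flux has no zeros. In both cases the exponential rate depends only on the geometry. The diffusivity, the drift and the data enter through one explicit function on the unit circle or sphere. For other geometries we prove only that compactness persists for every drift.

Section~\ref{sec:setting} sets up the state equation. Section~\ref{sec:sens} derives the Hessian, states the main theorem and reduces it to the construction of certain high-frequency solutions. Section~\ref{sec:models} constructs them, first in two and then in three dimensions, and discusses examples. Section~\ref{sec:concl} contains closing remarks.

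\section{The problem setting}\label{sec:setting}
We write $V=\{\psi\in H^1(\varOmega;\mathbb C):\psi|_\varGamma=0\}$. The letter $C$ denotes constants independent of the indices $k$ and $n$. The relation $x_k\sim y_k$ means that $x_k/y_k\to1$, and $x_k\asymp y_k$ means that this ratio stays between two positive constants.

\subsection{Assumptions on the geometry and the data}
\begin{assumption}\label{ass}
(i) $d\in\{2,3\}$, the sets $\emptyset\ne\omega\Subset D$ are bounded, open and of class $C^{1,1}$, and $\varOmega$ is connected; (ii) $\sigma\in W^{1,\infty}(D)$ is scalar with $\inf\sigma>0$, and $\bb\in W^{1,\infty}(D;\mathbb R^d)$; (iii) $f\in H^{3/2}(\varSigma)$ is real, $f\not\equiv0$, and \eqref{eq:over} has a solution $u^\star$.
\end{assumption}
This assumption holds throughout, so $\varOmega$ always denotes the exact domain. By elliptic regularity $u^\star\in W^{2,p}$ near $\varGamma$ for all $p<\infty$. Hence
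\[
m:=-\dn u^\star|_\varGamma\in C^{0,\alpha}(\varGamma)\qquad\text{for all }\alpha<1 .
\]

\subsection{The complex state equation with arbitrary drift}
The state $u$ and the cost $J$ are defined, on $\varOmega$ and likewise on its perturbations, by
\[
Lu=0\ \text{in }\varOmega,\quad u=0\ \text{on }\varGamma,\quad \sigma\dn u+iu=g+if\ \text{on }\varSigma,\qquad J(\varOmega)=\frac12\int_\varOmega|\Im u|^2dx .
\]
The weak formulation uses the case $\tau=1$ of the form
\[
\mathsf a_\tau(u,\psi)=\int_\varOmega\bigl(\sigma\nabla u\cdot\nabla\bar\psi+(\bb\cdot\nabla u)\bar\psi\bigr)+i\tau\int_\varSigma u\bar\psi .
\]
This form need not be coercive. We use instead Kato's inequality and the classical proof of the weak maximum principle \cite[Thm.~8.1]{GT}.

\begin{lemma}\label{lem:wp}
For every $\tau\in\mathbb R$ and every bounded real $\bb$, the form $\mathsf a_\tau$ defines an isomorphism from $V$ onto its antidual. The same holds with $H^1_0$ in place of $V$.
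\end{lemma}
\begin{proof}
The form is a compact perturbation of a coercive one, so it suffices to prove injectivity. Suppose that $\mathsf a_\tau(u,\cdot)=0$. Let $\varphi\in V$ be bounded and nonnegative, and put $\rho=(|u|^2+\delta^2)^{1/2}$. Test with $\varphi u/\rho$ and take real parts. The boundary term drops out, and
\[
\int_\varOmega\bigl(\sigma\nabla\rho\cdot\nabla\varphi+(\bb\cdot\nabla\rho)\varphi\bigr)=-\int_\varOmega\frac{\sigma\varphi}{\rho}\bigl(|\nabla u|^2-|\nabla\rho|^2\bigr)\le0 .
\]
Letting $\delta\to0$ gives this inequality for $|u|$. By truncation it holds for all nonnegative $\varphi\in V$.

Assume $u\ne0$ and let $0<t<\operatorname{ess\,sup}|u|$. Take $\varphi=(|u|-t)_+$ and put $A_t=\{|u|>t,\ \nabla|u|\ne0\}$. Then
\[
\|\nabla\varphi\|_{L^2}^2\le C|A_t|^{1/4}\|\varphi\|_{L^4}\|\nabla\varphi\|_{L^2}\le C|A_t|^{1/4}\|\nabla\varphi\|^2_{L^2}.
\]
Thus $|A_t|$ is bounded below. But $A_t$ decreases to a null set as $t\uparrow\operatorname{ess\,sup}|u|$, a contradiction. The proof for $H_0^1$ is the same.
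\end{proof}
In particular, the state on the exact domain is $u^\star$.

\section{Shape sensitivity analysis}\label{sec:sens}
\subsection{The Hessian at the critical shape}
For real $\vartheta\in H^{1/2}(\varGamma)$ put $S\vartheta=\Im u'$, where
\begin{equation}\label{eq:uprime}
Lu'=0\ \text{in }\varOmega,\qquad u'=m\vartheta\ \text{on }\varGamma,\qquad\sigma\dn u'+iu'=0\ \text{on }\varSigma .
\end{equation}

\begin{proposition}[Shape Hessian]\label{prop:hess}
Let $\theta$ be a $C^{1,1}$ field with compact support in $D$, and let $\varPhi_\varepsilon=\mathrm{id}+\varepsilon\theta$. Then
\[
J(\varPhi_\varepsilon(\varOmega))=\tfrac12\varepsilon^2\|S(\theta\cdot\mathbf n)\|^2_{L^2(\varOmega)}+o(\varepsilon^2).
\]
The Riesz operator $S^*S:H^{1/2}(\varGamma)\to H^{-1/2}(\varGamma)$ of this quadratic form is compact.
\end{proposition}
\begin{proof}
Let $u_\varepsilon$ be the state on $\varPhi_\varepsilon(\varOmega)$, and pull its weak formulation back to $\varOmega$. The coefficients change by $O(\varepsilon)$ in $L^\infty$, and their difference quotients converge in measure. Lemma~\ref{lem:wp} and dominated convergence show that $(u_\varepsilon\circ\varPhi_\varepsilon-u^\star)/\varepsilon$ converges in $V$ to some $\dot u$. As $u^\star$ is real, the cost equals $\frac12\varepsilon^2\|\Im\dot u\|_{L^2}^2+o(\varepsilon^2)$.

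Away from $\varGamma$, the quotients $(u_\varepsilon-u^\star)/\varepsilon$ converge in $H^1$ to $u'=\dot u-\theta\cdot\nabla u^\star\in H^1(\varOmega)$. They satisfy the homogeneous equation and Robin condition there. So $u'$ solves \eqref{eq:uprime} with $\vartheta=\theta\cdot\mathbf n$, and $\Im u'=\Im\dot u$. Finally, $S$ is bounded into $H^1(\varOmega)$, hence compact into $L^2(\varOmega)$.
\end{proof}

This is the Hessian studied in \cite{CAR}. We denote by $\lambda_1\ge\lambda_2\ge\dots$ its eigenvalues, with multiplicity, relative to the norm
\[
\|\vartheta\|_\varGamma=\|(1-\Delta_\varGamma)^{1/4}\vartheta\|_{L^2(\varGamma)}
\]
of $H^{1/2}(\varGamma)$. They are the squares of the singular values of $S$.

\subsection{Eigenvalues of the Hessian at the critical shape}
We consider two situations.
\begin{itemize}
\item[(P)] $d=2$, and each of $\varGamma$, $\varSigma$ is a single closed curve.
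\item[(B)] $d=3$, the sets $\omega$ and $D$ are balls, not necessarily concentric, $\sigma$ and $\bb$ are $C^\infty$ on $\overline\varOmega$, and $m$ has no zeros.
\end{itemize}
By Hopf's lemma, $m$ has no zeros whenever $f\ge0$.

Let $\Sp$ be the unit sphere of $\mathbb R^d$. In both situations there are $\ell>0$ and a conformal diffeomorphism $\varPsi$ from the closure of the cylinder $\Cy=(0,\ell)\times\Sp$ onto $\overline\varOmega$, which maps $\{s=0\}$ to $\varGamma$ and $\{s=\ell\}$ to $\varSigma$. In case (P), map $\varOmega$ conformally onto $\{1<|x|<e^\ell\}$ and put $s=\log|x|$. By the Kellogg--Warschawski theorem \cite[Ch.~3]{Pom}, $\varPsi$ and its inverse are $C^{1,\alpha}$ up to the boundary for all $\alpha<1$. In case (B), do the same with a M\"obius map that makes the spheres concentric.

Let $j=|\partial_s\varPsi|$ be the conformal factor. We regard all functions as functions of $(s,y)\in\overline\Cy$, and define
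\begin{equation}\label{eq:Xi}
\varXi(y)=\log\frac{2\,j(\ell,y)^4\,\sigma(0,y)\,m(y)^2}{\sigma(\ell,y)^3}+\int_0^\ell\frac{\bb\cdot\partial_s\varPsi}{\sigma}(s,y)\,ds .
\end{equation}
The last term is the P\'eclet number along a curve from $\varGamma$ to $\varSigma$. For $d=2$, $\av\cdot$ denotes the mean over $\Sp$. For $d=3$, $\av\cdot_{\mathsf c}$ denotes the mean over a great circle $\mathsf c$, and $d\mathsf c$ is the rotation invariant probability measure on great circles.

\begin{theorem}[Exact asymptotics]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item In case \textup{(P)}, $\varXi$ is integrable and
\[
\lambda_{2n}\sim\lambda_{2n+1}\sim e^{\av\varXi}\,n^{-4}e^{-2\ell n}\qquad(n\to\infty).
\]
\item In case \textup{(B)}, put
\[
\mathcal F(x)=\int\Bigl\lfloor x+\frac12+\frac{\av\varXi_{\mathsf c}}{2\ell}\Bigr\rfloor d\mathsf c,\qquad \mathcal F^{-1}(r)=\inf\{x:\mathcal F(x)\ge r\}.
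\]
Then $\mathcal F^{-1}(r)-r$ is bounded and $1$-periodic, and
\[
\lambda_k\sim k^{-2}\exp\bigl(-2\ell\,\mathcal F^{-1}(\sqrt k)\bigr)\qquad(k\to\infty).
\]
\end{enumerate}
\end{theorem}

From now on we assume (P) or (B). Lemma~\ref{lem:fact} separates the exponentially smoothing part of $S$ from factors of finite order. Proposition~\ref{prop:comp} shows that an approximate diagonalization of this part suffices. Section~\ref{sec:models} provides the diagonalization.

\subsection{Factorization of the Hessian}
Let $N$ act as $n+\frac12$ on spherical harmonics of degree $n$. Write $H^r=H^r(\Sp)$, $\|\phi\|_r=\|N^r\phi\|_{L^2(\Sp)}$ and $\|\phi\|=\|\phi\|_0$. For operators on $L^2=L^2(\Sp)$, the notation $U\equiv U'$ means that $U-U'$ is compact. Functions are identified with multiplication operators.

On the cylinder, $dx=j^d\,ds\,dy$, and $\sigma\dn=(\sigma/j)\partial_s$ at $s=\ell$. The equation $Lv=0$ becomes
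\begin{equation}\label{eq:cyl}
\Delta v=B\cdot\nabla v,\qquad B=\sigma^{-1}D\varPsi^\top\bb-\nabla\log(\sigma j^{d-2})\in L^\infty(\Cy).
\end{equation}
Let $B_1$ be the $s$-component of $B$, and put
\[
e_0=j^{1-d/2}\big|_{s=0},\qquad e_1=(j/\sigma)\big|_{s=\ell},\qquad e_2=(j^d/2)^{1/2}\big|_{s=\ell},\qquad w=e_1e_2 .
\]
Substitution in \eqref{eq:Xi} gives
\begin{equation}\label{eq:Xi2}
\tfrac12\varXi=\log(2w)+\log(e_0|m|)+\tfrac12\int_0^\ell B_1\,ds .
\end{equation}
The \textit{transfer operator} is $T\phi=v(\ell,\cdot)$, where $v$ solves \eqref{eq:cyl} with $v(0,\cdot)=\phi$ and $\partial_sv(\ell,\cdot)=0$.

\begin{lemma}\label{lem:fact}
$T$ is bounded on $L^2$. There are invertible operators $E_i\equiv e_i$ on $L^2$, with $E_0$ and $E_2$ positive, such that
\[
\|\vartheta\|_\varGamma=\|E_0^{-1}N^{1/2}\vartheta\|,\qquad\|S\vartheta\|_{L^2(\varOmega)}=\|OTm\vartheta\|,\qquad O:=E_2N^{-3/2}E_1 .
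\]
In particular, $\sqrt{\lambda_k}$ is the $k$th singular value of $\tilde S=OTmN^{-1/2}E_0$.
\end{lemma}
\begin{proof}
Let $P\psi$ solve \eqref{eq:cyl} with values $0$ at $s=0$ and $\psi$ at $s=\ell$. Let $P_0$ be the same operator for $B=0$. It multiplies degree $n$ by $p_n(s)=\sinh(\tau_ns)/\sinh(\tau_n\ell)$, where $\tau_n^2=n(n+d-2)$ and $p_0=s/\ell$. Hence
\[
\|P_0\psi\|_{L^2(\Cy)}+\|(\ell-s)\nabla P_0\psi\|_{L^2(\Cy)}\le C\|\psi\|_{-1/2}.
\]
Hardy's inequality gives $\|B\cdot\nabla P_0\psi\|_{H^{-1}(\Cy)}\le C\|\psi\|_{-1/2}$. By Lemma~\ref{lem:wp} and $H^2$ regularity,
\begin{equation}\label{eq:PP0}
P-P_0:H^{-1/2}\to H^1_0(\Cy)\quad\text{and}\quad P-P_0:H^{1/2}\to H^2(\Cy)\quad\text{are bounded.}
\end{equation}
The same comparison for the mixed problem, with Hardy's inequality at $s=0$, shows that $T$ is bounded on $L^2$.

\textit{The operator $E_1$.} Put $\varLambda_0\psi=\partial_sP\psi|_{s=\ell}$ and $\varLambda=e_1^{-1}\varLambda_0$. By \eqref{eq:PP0}, $\varLambda_0-N$ is bounded on $H^{1/2}$, so $(\varLambda+i\tau)N^{-1}\equiv e_1^{-1}$. By Lemma~\ref{lem:wp} and the Fredholm alternative, $\varLambda+i\tau:H^1\to L^2$ is invertible for real $\tau$.

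Let $v$ be the real solution that defines $Tm\vartheta$. Then $u'=v+P\psi$ with $(\varLambda+i)\psi=-iTm\vartheta$. Taking imaginary parts gives
\[
S\vartheta=-PN^{-1}E_1Tm\vartheta,\qquad E_1:=N(\varLambda+i)^{-1}\varLambda(\varLambda-i)^{-1}.
\]
This operator is invertible, and $E_1\equiv e_1$.

\textit{The operator $E_2$.} Put $E_2=(N^{1/2}P^*j^dPN^{1/2})^{1/2}$. Modulo compact operators we may replace $P$ by $P_0$, by \eqref{eq:PP0}. We may also replace $j(s,y)$ by $j(\ell,y)$, because $j$ is continuous and $P_0$ is smoothing away from $s=\ell$.

Let $\varphi$ be a polynomial on $\Sp$. Its block between degrees $n$ and $n'$ vanishes unless $|n-n'|\le\deg\varphi$. The corresponding block of $N^{1/2}P_0^*\varphi P_0N^{1/2}$ is that block times
\[
(n+\tfrac12)^{1/2}(n'+\tfrac12)^{1/2}\int_0^\ell p_np_{n'}\,ds\longrightarrow\tfrac12 .
\]
Thus $N^{1/2}P_0^*\varphi P_0N^{1/2}\equiv\varphi/2$. Uniform approximation gives $E_2^2\equiv e_2^2$, and so $E_2\equiv e_2$. If $P\psi=0$, then $P_0\psi\in H_0^1(\Cy)$ is harmonic, so $\psi=0$. Hence $E_2$ is injective and therefore invertible.

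\textit{The operator $E_0$.} The first identity of the lemma defines a positive invertible $E_0$. In case (B), the form $\|\cdot\|_\varGamma^2$ has principal symbol $j|\xi|$, so $E_0^{-2}\equiv j(0,\cdot)$. In case (P), let $\eta(t)$ be arc length on $\varGamma$, rescaled to period $2\pi$, as a function of the angle $t$. Up to a form bounded on $L^2$,
\[
\|\vartheta\|_\varGamma^2=\frac1{2\pi}\iint|\vartheta(t)-\vartheta(t')|^2\frac{\eta'(t)\eta'(t')}{|e^{i\eta(t)}-e^{i\eta(t')}|^2}\,dt\,dt'.
\]
The same formula with $\eta(t)=t$ holds for $\|\vartheta\|_{1/2}^2$. The quotient of the two kernels is continuous and equals $1$ on the diagonal. So the forms differ by at most $\delta\|\vartheta\|^2_{1/2}+C_\delta\|\vartheta\|^2$ for every $\delta>0$, and $E_0\equiv1$.
\end{proof}

\subsection{Comparison with a diagonal operator}
Define the contractions
\[
\chi_n^-=\min\{1,(n/N)^{3/2}\},\qquad\chi_n^+=\min\{1,(N/n)^{3/2}\},\qquad\text{so that}\quad\chi_n^+(n/N)^{3/2}=\chi_n^- .
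\]
Call a bounded operator $U$ \textit{local} if $\|[U,\chi_n^\pm]\|\to0$. Local operators form a norm-closed algebra that is stable under adjoints and inverses. Compact operators are local, since $\chi_n^-\to I$ and $\chi_n^+\to0$ strongly. If $[U,N]$ is bounded, then $\|[U,(1+N/n)^{-1}]\|\to0$, and $U$ is local by the Stone--Weierstrass theorem. Hence continuous functions and the $E_i$ are local.

A sequence $x_n$ is \textit{low} if $\chi_n^-x_n=x_n+o(\|x_n\|)$, and \textit{high} if $\chi_n^+x_n=x_n+o(\|x_n\|)$. Invertible local operators preserve both properties. High sequences of unit vectors tend weakly to zero.

Let $\mathcal A$ be the algebra of local operators $U$ that are bounded on $H^{1/2}$ and satisfy $N^{1/2}UN^{-1/2}\equiv U$. If $U\in\mathcal A$ is invertible on $L^2$, then $U^{-1}\in\mathcal A$ by the Fredholm alternative. The algebra contains the pseudodifferential operators of order zero, the bounded operators commuting with $N$, and the bounded operators $L^2\to H^1$. On the circle it also contains $C^{0,\alpha}$ for $\alpha>1/2$. Indeed, such functions are limits of smooth ones in $C^{0,\alpha'}$ for $1/2<\alpha'<\alpha$, and this norm controls multiplication on $H^{1/2}$.

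In the next two statements the scalars may be real or complex. Complexification does not change singular values.

\begin{definition}\label{def:model}
Let $(\phi_k)$ be an orthonormal basis of spherical harmonics, of degrees $n_k$. Let $M\phi_k=\mu_k\phi_k$, where $\mu_k$ is nonincreasing and $\mu_k\asymp e^{-\ell n_k}$. Put $|c|_n=\|c\|+e^{\ell n}\|Mc\|$. Let $U_0,U_1\in\mathcal A$, with $U_1$ invertible, and let $\alpha_0,\alpha_1$ be positive continuous functions with $U_i^*\alpha_i^{-2}U_i\equiv I$.

These data are a \textit{model} for an operator $T'$ if there are numbers $\epsilon_n\to0$ and, for large $n$, linear maps $r_n$ such that
\begin{equation}\label{eq:model}
\|r_nc\|+n^{-1/2}\|r_nc\|_{1/2}+e^{\ell n}\|T'(U_0c+r_nc)-U_1Mc\|\le\epsilon_n|c|_n
\end{equation}
for all finite linear combinations $c$ of the $\phi_k$.
\end{definition}

\begin{proposition}\label{prop:comp}
\textup{(i)} A model for $Tm$ gives
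\[
\liminf_k n_k^2\sqrt{\lambda_k}/\mu_k\ge\min(w\alpha_1)\,\min(e_0/\alpha_0).
\]
\textup{(ii)} A model for $T$ with $U_0$ invertible gives
\[
\limsup_k n_k^2\sqrt{\lambda_k}/\mu_k\le\max(w\alpha_1)\,\max(e_0|m|/\alpha_0).
\]
\end{proposition}
\begin{proof}
Write $n=n_k$. We have $n_i\le n+C$ for $i\le k$, and $n_i\ge n-C$ for $i\ge k$. Below, a vector is chosen arbitrarily for each $k$, so the resulting estimates are uniform in that choice.

(i) Take $c\in\operatorname{span}(\phi_1,\dots,\phi_k)$ with $\|Mc\|=\mu_k$. Then $\|c\|\le1$ and $|c|_n\le C$. Put $\vartheta=U_0c+r_nc$. The vectors $(N/n)^{1/2}c$ tend weakly to zero and have norm at most $1+o(1)$. Therefore
\[
n^{-1/2}\|\vartheta\|_\varGamma=\|e_0^{-1}U_0(N/n)^{1/2}c\|+o(1)\le\max(\alpha_0/e_0)+o(1).
\]
The unit vectors $x=Mc/\mu_k$ are low, and \eqref{eq:model} gives $\psi:=Tm\vartheta/\mu_k=U_1x+o(1)$. Put $z=(n/N)^{3/2}E_1\psi$, so that $n^{3/2}\|OTm\vartheta\|/\mu_k=\|E_2z\|$.

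To bound $\liminf\|E_2z\|$ from below, we may pass to a subsequence on which $z$ is bounded. As $E_1\psi$ is low,
\[
\chi_n^+z=\chi_n^-E_1\psi=E_1\psi+o(1).
\]
The left side tends weakly to zero, and hence so do $\psi$ and $x$. It follows that
\[
\|E_2z\|\ge\|\chi_n^+E_2z\|=\|E_2E_1U_1x\|+o(1)=\|wU_1x\|+o(1)\ge\min(w\alpha_1)+o(1).
\]
In particular, the linear map $c\mapsto\vartheta$ is injective on this span for large $k$. The max--min principle on its $k$-dimensional image proves (i).

(ii) For a unit vector $z$ put $\eta=O^*z$, $x=U_1^*\eta$ and $\xi=U_0^*T^*\eta$. Impose the $k-1$ linear conditions $\varPi\xi=0$, where $\varPi$ projects onto $\operatorname{span}(\phi_1,\dots,\phi_{k-1})$. Pairing with $\eta$ and using \eqref{eq:model} gives
\[
|(c,\xi)-(Mc,x)|\le C\epsilon_n(\|\xi\|+\mu_k\|x\|)\,|c|_n .
\]
By density this holds for all $c\in L^2$. The choice $c=\xi$, followed by $c=M^{-1}\varPi x$, yields
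\begin{equation}\label{eq:up1}
\|\xi\|\le(1+o(1))\mu_k\|x\|,\qquad\|\varPi x\|=o(\|x\|).
\end{equation}
Thus $x$ is high, and so is $\psi=(U_1^*E_1^*)^{-1}x=N^{-3/2}E_2z$. Since $n^{3/2}\chi_n^+\psi=\chi_n^-E_2z$, the vectors $n^{3/2}\psi$ are bounded and equal to $E_2\chi_n^-z+o(1)$. So $E_2^{-1}\psi$ is high and has norm at most $(1+o(1))n^{-3/2}$. The operator $U_1^*E_1^*E_2\equiv U_1^*w$ maps it to $x$, and has essential norm at most $\max(w\alpha_1)$. Hence
\begin{equation}\label{eq:up2}
\|x\|\le(\max(w\alpha_1)+o(1))\,n^{-3/2}.
\end{equation}
Finally,
\[
\tilde S^*z=\bigl[E_0(N^{1/2}U_0^{-1}mN^{-1/2})^*\bigr]N^{-1/2}\xi .
\]
The operator in brackets equals $e_0m(U_0^*)^{-1}$ modulo compact operators, so its essential norm is at most $\max(e_0|m|/\alpha_0)$. The vector $\xi$ contains only degrees $\ge n-C$. Therefore
\[
\|\tilde S^*z\|\le(\max(e_0|m|/\alpha_0)+o(1))\,n^{-1/2}\|\xi\|.
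\]
Combine this with \eqref{eq:up1} and \eqref{eq:up2}, and apply the min--max principle to $\tilde S^*$.
\end{proof}

\section{Construction of the models and examples}\label{sec:models}
\subsection{The two-dimensional case}
Here $L^2$ is real. Write $\zeta=s+it$ with $t\in\mathbb R/2\pi\mathbb Z$, and put
\[
\db=\tfrac12(\partial_s+i\partial_t),\qquad B=(B_1,B_2),\qquad F^\#(\zeta)=\overline{F(2\ell-\bar\zeta)} .
\]
``H\"older'' means $C^{0,\alpha}$ for all $\alpha<1$. On a finite cylinder, the Cauchy transform in the variable $e^\zeta$ gives a right inverse $L^p\to W^{1,p}$ of $\db$, for $1<p<\infty$.

We first pass to generalized analytic functions in the sense of Vekua \cite{Vek}. This will allow us to divide out the zeros of $m$.

\begin{lemma}\label{lem:vekua}
There are $A\in L^p(\Cy)$ and $\varrho,\kappa\in W^{1,p}(\Cy)$, for all $p<\infty$, with the following properties. The function $\varrho$ is positive on $\overline\Cy$, $\db\kappa=A$, $\kappa$ is real at $s=\ell$, and
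\begin{equation}\label{eq:mean}
\bigl[\av{\Re\kappa-\log\varrho}\bigr]_{s=0}^{s=\ell}=\tfrac12\int_0^\ell\av{B_1}\,ds .
\end{equation}
If $W\in H^1(\Cy)$ solves $\db W=A(W+\overline W)$ and is real at $s=\ell$, then $v=\Re W/\varrho$ solves \eqref{eq:cyl} with $\partial_sv(\ell,\cdot)=0$.
\end{lemma}
\begin{proof}
Extend $B_1$ oddly and $B_2$ evenly across $s=\ell$, and then by zero to $\Cy'=(-1,2\ell+1)\times\Sp$. By Lemma~\ref{lem:wp} and duality, there is a unique $\varrho\in H^1(\Cy')$ with $\dv(\nabla\varrho+B\varrho)=0$ and boundary value $1$. It is even about $s=\ell$.

For $0\le h\in L^2(\Cy')$, the solution $v_h\in H^2\cap H^1_0$ of $-\Delta v_h+B\cdot\nabla v_h=h$ is nonnegative. So $\int\varrho h=-\int_{\partial\Cy'}\dn v_h\ge0$, and $\varrho\ge0$. Harnack's inequality \cite[Thm.~8.20]{GT} gives $\varrho>0$. Interior regularity gives $\varrho\in W^{1,p}_{\rm loc}$.

The divergence-free field $\nabla\varrho+B\varrho$ has an odd first component, so its flux through the circles vanishes. It thus has a single-valued stream function $\tilde\varrho$, odd about $s=\ell$, with
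\[
\tilde\varrho_t=\varrho_s+B_1\varrho,\qquad\tilde\varrho_s=-\varrho_t-B_2\varrho .
\]
Put $G=\varrho-i\tilde\varrho$ and $A=\db G/(2\varrho)$. Then $A^\#=-A$ and $\Re A=\frac12\partial_s\log\varrho+\frac14B_1$. Solve $\db\kappa_0=A$ for $0<s<2\ell$ and put $\kappa=(\kappa_0+\kappa_0^\#)/2$. Then $\db\kappa=A$, and averaging in $t$ gives \eqref{eq:mean}.

Write $W=Gv+i\tilde v$ with $v,\tilde v$ real. Then $\tilde v=0$ at $s=\ell$ and $G\db v+i\db\tilde v=0$, that is,
\[
\varrho v_s+\tilde\varrho v_t=\tilde v_t,\qquad\varrho v_t-\tilde\varrho v_s=-\tilde v_s .
\]
Let $\varphi$ be smooth and vanish at $s=0$. Multiply these equations by $\varphi_s$ and $\varphi_t$, add and integrate. The right side contributes zero. Since $\tilde\varrho\varphi\in H_0^1(\Cy)$, the terms with $\tilde\varrho$ contribute $\int\varphi\nabla v\cdot(\nabla\varrho+B\varrho)$. Hence
\[
\int_\Cy\bigl(\nabla v\cdot\nabla(\varrho\varphi)+(B\cdot\nabla v)\varrho\varphi\bigr)=0,
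\]
which is the required weak formulation.
\end{proof}

The next lemma removes the term containing the complex conjugate. As in Bukhgeim's method \cite{Buk}, the gain comes from oscillation, and no smallness is needed.

\begin{lemma}\label{lem:osc}
Let $q\in L^6(\Cy)$. Let $F_0$ be holomorphic near $\overline\Cy$ and real at $s=\ell$. For all large $n$, independently of $F_0$, there is $R\in H^1(\Cy)$, real-linear in $F_0$, such that $F=F_0+R$ solves $\db F=q\overline F$, is real at $s=\ell$, and
\[
\|R(0)\|+n^{-1/2}\|R(0)\|_{1/2}+e^{\ell n}\|R(\ell)\|\le\epsilon_n\bigl(\|F_0(0)\|+e^{\ell n}\|F_0(\ell)\|\bigr).
\]
Here $R(s)=R(s,\cdot)$, and $\epsilon_n\to0$ does not depend on $F_0$.
\end{lemma}
\begin{proof}
Take a bounded right inverse $\mathsf C:L^2(\Cy)\to H^1(\Cy)$ of $\db$. After subtracting a power series in $e^{\zeta-\ell}$, we may assume that $\mathsf Ch(\ell,t)=\sum_{l\ge0}h_le^{-ilt}$. Put
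\[
\mathsf C_0h=\sum_{l\ge0}\overline{h_l}\,e^{l(\zeta-\ell)},\qquad\mathsf C_nh=e^{2n(\zeta-\ell)}\mathsf C_0h,\qquad R=e^{-n\zeta}(\mathsf Ch+\mathsf C_nh).
\]
Then $R$ is real at $s=\ell$ and $\db R=e^{-n\zeta}h$. The equation for $F$ becomes
\begin{equation}\label{eq:h}
h=\mathsf Q_n\bigl(e^{n\zeta}F_0+\mathsf Ch+\mathsf C_nh\bigr),\qquad\mathsf Q_n\varphi:=qe^{2int}\overline\varphi .
\end{equation}
We use three facts about operators on $\Cy$. First, $\mathsf C:L^2\to L^3$ is compact. Second, $\|\mathsf C_n\|_{L^2\to L^3}\to0$, because $\mathsf C_0$ is bounded into $H^1\subset L^6$. Third, the maps $\mathsf Q_n:L^3\to L^2$ are uniformly bounded, and by the Riemann--Lebesgue lemma $\mathsf Q_n\varphi_n\rightharpoonup0$ whenever $\varphi_n$ stays in a compact set.

It follows that $\|\mathsf C\mathsf Q_n\mathsf C\|_{L^2\to L^3}\to0$. So the square of $\mathsf Q_n(\mathsf C+\mathsf C_n)$ tends to zero in norm, and \eqref{eq:h} is uniquely solvable for large $n$, with a uniform bound.

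Now let $F_0$ depend on $n$, with $\|F_0(0)\|+e^{\ell n}\|F_0(\ell)\|\le1$. The holomorphic functions $e^{n\zeta}F_0$ have bounded traces in $L^2$. They are therefore bounded in $H^{1/2}(\Cy)$ and relatively compact in $L^3(\Cy)$. Thus $h$ is bounded, and then \eqref{eq:h} gives $h\rightharpoonup0$. The traces of $\mathsf Ch$ and $\mathsf C_0h$ are bounded in $H^{1/2}$ and tend to zero in $L^2$. The estimate follows, because $\|e^{\pm int}\phi\|_{1/2}\le n^{1/2}\|\phi\|+\|\phi\|_{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in case \textup{(P)}]
\textit{Step 1: the zeros of $m$.} Extend $u^\star$ oddly across $s=0$ and put $Y=u^\star_s-iu^\star_t$. Then $|\db Y|\le C|Y|$ for $|s|<\ell$. Let $\varsigma$ be the Cauchy transform of $\db Y/Y$, this quotient being set to zero where $Y=0$. Then $\varsigma$ is H\"older and $e^{-\varsigma}Y$ is holomorphic. It does not vanish identically, since $f\not\equiv0$.

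Let $it_1,\dots,it_p$ be its zeros on $s=0$, with multiplicity, and put $Z_0=\prod_l(1-e^{it_l-\zeta})$. At $s=0$ we have $m=Y/j$, so $m/Z_0$ is a zero-free H\"older function there. In particular $\varXi$ is integrable. Note also that $\av{\log|Z_0|}=0$ for every $s\ge0$.

\textit{Step 2: the models.} Let $(\tilde m,Z)$ be either $(1,1)$ or $(m,Z_0Z_0^\#)$. We construct a model for $T\tilde m$. Put $a=Ze^\kappa$, which is positive at $s=\ell$. Let $H$ be a Laurent polynomial in $e^\zeta$, and define the zero-free H\"older functions
\[
\beta_0=\frac{ae^H}{\varrho\tilde m}\Big|_{s=0},\qquad\beta_1=\frac{2ae^H}{\varrho}\Big|_{s=\ell}.
\]
For a real trigonometric polynomial $c$, let $\hat c$ be the polynomial in $e^{-\zeta}$ with real constant term and $\Re\hat c=c$ at $s=0$. Put
\[
U_ic=\Re\bigl(\beta_i\,\hat c|_{s=0}\bigr),\qquad\alpha_i=|\beta_i|.
\]
Use the trigonometric basis, with $n_k=\lfloor k/2\rfloor$ and $\mu_k=e^{-\ell n_k}$.

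The $U_i$ are built from H\"older multipliers and the Hilbert transform, so they belong to $\mathcal A$. Moreover,
\[
\|\alpha_i^{-1}U_ic\|^2=\|c\|^2-\pi\av c^2+\tfrac12\Re\int_0^{2\pi}(\beta_i/\alpha_i)^2\,\hat c(it)^2\,dt .
\]
The last form has finite rank when $(\beta_i/\alpha_i)^2$ is replaced by a trigonometric polynomial. It is therefore compact, and $U_i^*\alpha_i^{-2}U_i\equiv I$.

Suppose that $\beta_i$ has a continuous argument. This holds for $\beta_1$, and for $\beta_0$ when $\tilde m=1$. Then $\beta_i$ is a positive continuous function times the boundary value of $e^{\mathsf g}$, where $\mathsf g$ is a holomorphic function of $e^{-\zeta}$ in the unit disc, H\"older up to the circle, with $\Im\mathsf g=\arg\beta_i$ there. The map $c\mapsto e^{\mathsf g}\hat c$ is an isomorphism from $L^2$ onto the Hardy functions whose value at the centre lies on the line $e^{i\av{\arg\beta_i}}\mathbb R$. The real part maps this space isomorphically onto $L^2$, unless the line is $i\mathbb R$. We avoid that case by adding an imaginary constant to $H$, which does not change $\alpha_i$. Then $U_1$ is invertible, and so is $U_0$ when $\tilde m=1$.

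Apply Lemma~\ref{lem:osc} with $q=A\bar a/a$ and $F_0=e^H\hat c+(e^H\hat c)^\#$. We have
\[
\|(e^H\hat c)^\#(0)\|_{1/2}\le C\|M^2c\|_{1/2}\le Ce^{-\ell n}|c|_n,\qquad\|F_0(0)\|+e^{\ell n}\|F_0(\ell)\|\le C|c|_n .
\]
The function $W=aF$ satisfies the hypotheses of Lemma~\ref{lem:vekua}. The resulting solution $v$ has the traces
\[
v(0)=\tilde m(U_0c+r_nc),\qquad v(\ell)=U_1Mc+(aR/\varrho)(\ell),
\]
where $r_nc=\Re\bigl[\beta_0e^{-H}\bigl((e^H\hat c)^\#+R\bigr)\bigr]_{s=0}$. This proves \eqref{eq:model} for $T\tilde m$.

\textit{Step 3: the choice of $H$.} Let $\varphi_0,\varphi_1$ be real and continuous on $\Sp$, and let $\delta>0$. We can choose $H$ so that $\Re H+\varphi_0$ is within $\delta$ of $\av{\varphi_0}$ at $s=0$, and $\Re H+\varphi_1$ is within $\delta$ of $\av{\varphi_1}$ at $s=\ell$. Indeed, a harmonic function whose two traces are trigonometric polynomials of mean zero is the real part of a Laurent polynomial.

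For the lower bound take $\tilde m=m$, with $\varphi_0=\log|a/(\varrho m)|$ at $s=0$ and $\varphi_1=\log(2wa/\varrho)$ at $s=\ell$. By \eqref{eq:Xi2}, \eqref{eq:mean} and Step 1, $\av{\varphi_1}-\av{\varphi_0}=\av\varXi/2$. Proposition~\ref{prop:comp}(i) gives
\[
\liminf_k n_k^2e^{\ell n_k}\sqrt{\lambda_k}\ge e^{\av\varXi/2-2\delta}.
\]
For the upper bound take $\tilde m=1$ and $\varphi_0=\log\bigl(|a|/(\varrho(|m|+\delta))\bigr)$, with the same formula for $\varphi_1$. Proposition~\ref{prop:comp}(ii) gives
\[
\limsup_k n_k^2e^{\ell n_k}\sqrt{\lambda_k}\le\exp\bigl(\tfrac12\av\varXi+\av{\log(1+\delta/|m|)}+2\delta\bigr).
\]
Let $\delta\to0$, using the integrability of $\log|m|$.
\end{proof}

\subsection{The three-dimensional case}
Here $L^2$ is complex and $N^2=\frac14-\Delta_\Sp$. Symbols of order zero are regarded as functions on the unit cotangent bundle. Its geodesic flow, with generator $X$, is $2\pi$-periodic.

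We use the following result of Weinstein \cite{Wei}; see also \cite{Wid79}. Let $\varphi$ be smooth and real on $\Sp$, and let $\varPi_n$ project onto degree $n$. Then $\sum_n\varPi_n\varphi\varPi_n$ is a pseudodifferential operator of order zero with principal symbol $\av\varphi_{\mathsf c}$, where $\mathsf c$ is the great circle determined by the covector. Moreover, the empirical distribution of the $2n+1$ eigenvalues of its $n$th block converges weakly to the distribution of $\av\varphi_{\mathsf c}$ under $d\mathsf c$. Put
\[
Q_0=-\frac1{2\ell}\sum_n\varPi_n\varXi\varPi_n,\qquad q_0=-\frac{\av\varXi_{\mathsf c}}{2\ell},\qquad\mathsf A=N+Q_0 .
\]
Let $\nu_1\le\nu_2\le\dots$ be the eigenvalues of $\mathsf A$. Choose its eigenvectors $\phi_k$ to be spherical harmonics. Their degrees satisfy $n_k=\nu_k+O(1)=\sqrt k+O(1)$.

Step 1 below is the usual factorization of an elliptic operator \cite{LU}. Step 2 follows the idea of removing first-order terms by pseudodifferential conjugation \cite{NSU}.

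\begin{proof}[Proof of Theorem~\ref{thm:main} in case \textup{(B)}]
\textit{Step 1: an evolution equation.} Extend $B=(B_1,B')$ smoothly to $0\le s\le\ell+1$. For $s_0\in[0,\ell]$ and smooth $\phi$, let $v$ solve \eqref{eq:cyl} for $s_0<s<\ell+1$, with $v(s_0)=\phi$ and $v(\ell+1)=0$. Put $\varLambda_+(s_0)\phi=-\partial_sv(s_0)$.

Let $Q(s)$ be a smooth family of operators of order zero with principal symbol $q=\frac12(iB'\cdot\xi-B_1)$. Then
\[
(\partial_s-N-Q-B_1)(\partial_s+N+Q)=\Delta-B\cdot\nabla+R(s),
\]
where $R(s)$ has order zero. So $p=(\partial_s+N+Q)v$ satisfies $\frac d{ds}\|p\|^2\ge-C\|p\|^2-C\|v\|^2$. By boundary regularity, $\|p(\ell+1)\|$ is bounded by the $L^2$ norm of $v$ on the cylinder. That norm is at most $C\|\phi\|_{-1/2}$, as in the proof of Lemma~\ref{lem:fact}. Gronwall's inequality, applied backwards, gives $\|p(s_0)\|\le C\|\phi\|_{-1/2}$. Thus
\[
\varLambda_+(s)=N+Q(s)+K(s),\qquad\|K(s)\|_{H^{-1/2}\to L^2}\le C .
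\]
Rescaling to a fixed cylinder shows that the constants are uniform and that $K(s)$ is strongly continuous. The same argument with $s$ reversed shows that $\varLambda_0-N$ is bounded on $L^2$.

Put $E_3=I+\varLambda_0^{-1}\varLambda_+(\ell)$. Then $E_3-2$ maps $L^2$ to $H^1$, so $E_3\in\mathcal A$ and $E_3\equiv2$. If $E_3\psi=0$, then $\psi\in H^1$, and the solutions with trace $\psi$ on the two sides of $s=\ell$ have the same derivative there. Together they solve the homogeneous Dirichlet problem on $(0,\ell+1)\times\Sp$, so $\psi=0$. Hence $E_3$ is invertible.

For $s_0=0$, the function $v+P\varLambda_0^{-1}\varLambda_+(\ell)v(\ell)$ satisfies the Neumann condition at $s=\ell$. Therefore
\begin{equation}\label{eq:evol}
v'=-\varLambda_+(s)v\quad(0<s<\ell),\qquad Tv(0)=E_3v(\ell).
\end{equation}
As $\varLambda_+-N$ is bounded, this evolution equation is well posed in $L^2$. By density, the second identity holds for every solution $v\in C([0,\ell];L^2)$.

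\textit{Step 2: conjugation.} We seek a smooth symbol $\kappa(s)$ with
\[
(\partial_s-iX)\kappa=q_0-q,\qquad\Re\kappa(0)=\log(e_0|m|),\qquad\Re\kappa(\ell)=-\log(2w).
\]
Expand in Fourier series along the geodesic flow, so that $X\kappa_l=il\kappa_l$. The equations become $\kappa_l'+l\kappa_l=(q_0-q)_l$. Integrating from $0$ for $l\ge0$, and from $\ell$ for $l<0$, gives a smooth particular solution.

For $l>0$, add $c_le^{-ls}$ to $\kappa_l$ and $\overline{d_l}\,e^{l(s-\ell)}$ to $\kappa_{-l}$. The boundary conditions prescribe $c_l+e^{-l\ell}d_l$ and $e^{-l\ell}c_l+d_l$. These systems have uniformly bounded inverses, so smoothness is preserved. For $l=0$ there is one compatibility condition on each great circle. By \eqref{eq:Xi2}, it is exactly the definition of $q_0$.

Fix a linear quantization $\operatorname{Op}$ and a large integer $l_0$. Put $U(s)=(I+\operatorname{Op}(e^{\kappa(s)/l_0}-1))^{l_0}$. This is a smooth invertible family with principal symbol $e^{\kappa}$. Since $[N,U]$ has principal symbol $-iXe^\kappa$, the operator $U'+(N+Q)U-U\mathsf A$ has order $-1$. So $v=U(s)z$ solves \eqref{eq:evol} whenever
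\begin{equation}\label{eq:z}
z'=-\mathsf Az-K_1(s)z,\qquad K_1:=U^{-1}(U'+\varLambda_+U-U\mathsf A),
\end{equation}
and $K_1(s):H^{-1/2}\to L^2$ is uniformly bounded.

\textit{Step 3: the model.} Let $M=e^{-\ell\mathsf A}$, and define
\[
\mathcal G_n(s)=e^{-s(\mathsf A-n)}\mathbf 1_{\mathsf A\ge n}\quad(s>0),\qquad\mathcal G_n(s)=-e^{-s(\mathsf A-n)}\mathbf 1_{\mathsf A<n}\quad(s<0).
\]
Then $\|\mathcal G_n(s)\|\le1$. Splitting the spectrum at $n/2$ gives
\[
\|N^{-1/2}\mathcal G_n(s)\|\le C(n^{-1/2}+e^{-n|s|/2}).
\]
We obtain a solution $z=e^{-ns}\tilde z$ of \eqref{eq:z} by solving
\[
\tilde z(s)=e^{-s(\mathsf A-n)}c-\int_0^\ell\mathcal G_n(s-s')K_1(s')\tilde z(s')\,ds'
\]
in $L^1(0,\ell;H^{-1/2})$. In this space the integral operator has norm $O(n^{-1/2})$. The first term equals $\mathcal G_n(s)c-\mathcal G_n(s-\ell)e^{\ell n}Mc$, so its norm is $O(n^{-1/2})|c|_n$. For large $n$ there is thus a unique solution, and it obeys the same bound.

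The integral term is then continuous in $s$ with values in $L^2$, and of size $O(n^{-1/2})|c|_n$. At $s=0$ it lies in the range of $\mathbf 1_{\mathsf A<n}$, so its $H^{1/2}$ norm is $O(1)|c|_n$. By \eqref{eq:evol}, we have a model for $T$ with
\[
U_0=U(0),\quad U_1=E_3U(\ell),\quad\alpha_0=e_0|m|,\quad\alpha_1=1/w,\quad r_nc=U(0)(\tilde z(0)-c).
\]
Multiplying $U_0$ and $r_n$ by $1/m$ gives a model for $Tm$ with $\alpha_0=e_0$. Both bounds in Proposition~\ref{prop:comp} equal $1$. Hence
\begin{equation}\label{eq:nu}
\lambda_k\sim k^{-2}e^{-2\ell\nu_k}.
\end{equation}

\textit{Step 4: the numbers $\nu_k$.} The range of $q_0$ is an interval $[q_-,q_+]$. It is both the support of the distribution of $q_0$ and the essential spectrum of $Q_0$. So the quantile function $\mathsf q$ of $q_0$ extends continuously to $[0,1]$, and the eigenvalues of the $n$th block of $Q_0$ lie within $o(1)$ of $[q_-,q_+]$. By Weinstein's theorem, the $i$th smallest of them is $\mathsf q(i/(2n+1))+o(1)$, uniformly in $i$. Consequently $\nu_k=x_k+o(1)$, where $x_k$ is the $k$th smallest of the numbers
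\[
n+\tfrac12+\mathsf q\bigl(i/(2n+1)\bigr),\qquad n\ge0,\quad1\le i\le2n+1 .
\]
For large $x$, their counting function is
\[
\int\lfloor x+\tfrac12-q_0\rfloor^2\,d\mathsf c+O(1)=\mathcal F(x)^2+O(1).
\]
Since $\mathcal F$ is nondecreasing and $\mathcal F(x+1)=\mathcal F(x)+1$, the function $\mathcal F^{-1}(r)-r$ is bounded and $1$-periodic.

If $q_+-q_-\ge1$, then $\mathcal F$ is strictly increasing and $\mathcal F^{-1}$ is uniformly continuous. Hence $x_k=\mathcal F^{-1}(\sqrt k)+o(1)$. If $q_+-q_-<1$, the groups with different $n$ do not overlap. For $k=n^2+i$ with $1\le i\le2n+1$, we then have
\[
x_k=n+\tfrac12+\mathsf q\bigl(i/(2n+1)\bigr),\qquad\mathcal F^{-1}(\sqrt k)=n+\tfrac12+\mathsf q(\sqrt k-n).
\]
The two arguments of $\mathsf q$ differ by $O(1/n)$, so the same conclusion holds. Together with \eqref{eq:nu}, this proves the theorem.
\end{proof}

\subsection{Examples and discussion}
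Let $\varOmega=\{r<|x|<1\}$, $\sigma=1$ and $\bb=0$, and let $f$ be constant. Then $m$ is constant, $e^{-\ell}=r$ and $e^\varXi=2m^2$. Theorem~\ref{thm:main} says that the eigenvalues of degree $n$ are asymptotic to $2m^2n^{-4}r^{2n+d-2}$. This agrees with separation of variables in \eqref{eq:uprime}.

In case (P), the number of eigenvalues above a threshold $\delta^2$ is
\[
\frac2\ell\Bigl(\log\frac1\delta-2\log\log\frac1\delta\Bigr)+O(1)\qquad(\delta\to0).
\]
Replacing the drift, the diffusivity or the input $f$ by another fixed choice therefore changes this number only by a bounded amount.

Still in case (P), the mean of the integral in \eqref{eq:Xi} is $\frac1{2\pi}\int_0^\ell\mathsf F(s)\,ds$, where $\mathsf F(s)$ is the outward flux of $\bb/\sigma$ through the curve $\varPsi(s,\Sp)$. If $\dv(\bb/\sigma)=0$ in $D$, this mean vanishes. The drift then affects the leading constant only through the geometric mean of $|\dn u^\star|$.

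\section{Conclusion}\label{sec:concl}
The CCBM state is well defined for every Lipschitz drift, and the Hessian at the exact shape is compact. We have found its eigenvalues up to a factor $1+o(1)$ on all doubly connected planar $C^{1,1}$ domains, and on spherical shells with smooth coefficients and nonvanishing flux. The asymptotics are for fixed coefficients, and no uniformity in the P\'eclet number is claimed. Formulas of this precision for several obstacles, or for general three-dimensional shapes, are not obtained here.

\end{document}
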